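# On the Exact Error of the EM Algorithm for Learning Two-Component Mixed Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the error of the EM algorithm for symmetric two-component mixed linear regression up to a factor $1+o(1)$. The result holds at every signal-to-noise ratio (SNR) and requires only that the dimension $d$ and the ratio $n/d$ be large. Earlier guarantees gave only the order of the error, in general up to logarithmic factors. We also find the minimax error to the same precision. EM attains it when the SNR is far above $(d/n)^{1/4}$, but not at that scale: the worst-case squared error of EM is $(8/3+o(1))\sqrt{d/(2n)}$, against a minimax value of $(1+o(1))\sqrt{d/(2n)}$. Multiplying the output of EM by an explicit scalar closes the gap at every SNR. For bounded SNR and $n\gg d\log^2n$, the same formulas hold for unmodified EM from a random start, without sample splitting. Finally, we derive limit laws for the iterates in all SNR regimes.

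## 1 Introduction

The expectation-maximization (EM) algorithm [2] is the usual way to fit a mixture model. It never decreases the likelihood, and for a mixture of regressions each step is a least-squares problem. The likelihood is not concave, however, so the quality of the output has to be established model by model.

Kwon, Ho and Caramanis [1] did this for the symmetric mixture of two linear regressions, at every SNR $\eta$. With $n$ samples in dimension $d$, they bound the squared error of EM by $\min\{\sqrt{d/n},\ \max(1,\eta^{-2})\,d/n\}$, up to logarithmic factors and unspecified constants. This is the order of the minimax lower bound [3]. Such a bound does not say whether another estimator can beat EM, where the transition between the two rates lies, or how to attach error bars to the output. The last question is posed as an open problem in [1].

**Our contributions:** Put $\varepsilon=\sqrt{d/(2n)}$.

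1. **Exact error.** We give a formula for the squared error of EM with relative accuracy $1+o(1)$, uniformly over $\eta\in[0,\infty)$. It has a phase transition at $\eta^2=\varepsilon$. We also remove the logarithmic factors from the finite-sample bounds of [1].
2. **Exact minimax comparison.** We find the smallest achievable error at each SNR. EM misses the worst-case optimum by a factor of exactly $8/3$, and a rescaled EM is optimal at every SNR.
3. **Global convergence.** For bounded SNR, standard EM reaches the same error from a random start. The preliminary "Easy-EM" stage of [1] is not needed.
4. **Limit laws.** We obtain limit distributions for the iterates in all SNR regimes, in both fixed and growing dimension.

### 1.1 Prior Art

Local convergence of EM at high SNR was proved in [4]. Global convergence, with sample splitting, was proved in [5]. The closest work to ours is [1]. Since then, Luo and Hashemi have obtained the rate $(d/n)^{1/4}$ without logarithms when $\eta=0$ [6], and finite-sample guarantees with unknown weights in the noiseless case [7]. Related results for Gaussian mixtures appear in [9, 10]. All of these bound the order of the error. Asymptotic normality of the maximum likelihood estimator (MLE) at a fixed nonzero parameter is treated in [8]. Non-Gaussian limits under singular information are classical in fixed dimension [22].

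Exact asymptotics are available for other estimators when $n/d$ and the SNR are held fixed. They cover weak recovery [11], Bayes-optimal estimation [12], spectral methods [13] and message passing [14]. Our threshold and minimax value are what this theory suggests as $n/d\to\infty$. Montanari and Zhou [15] relate single-index models to Gaussian spiked models in such an iterated limit. These works do not analyze EM, and our statements are uniform in $(n,d,\eta)$.

The proofs borrow several ideas:

- the cubic contraction of EM near the origin [1, 9];
- the resolvent analysis of rank-one perturbations [16];
- spherical integrals [17] and their use in controlling a top eigenvalue [18];
- the thinness of the set of points that stay near a saddle [19];
- a change-of-measure converse from information theory [20].

The rescaling is analogous to optimal singular value shrinkage [21].

**Organization:** Section 2 states and discusses the results. Section 3 outlines the arguments, and Section 4 concludes. Complete proofs are in the appendices.

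## 2 Exact error of the EM algorithm

### 2.1 Problem setup

We observe $n$ independent copies of $(X,Y)$, where
$$Y=\nu\,(X^\top\theta^*+Z).$$
Here $X\sim\mathcal N(0,I_d)$, $Z\sim\mathcal N(0,1)$ and the uniform sign $\nu$ are independent. The SNR is $\eta=\|\theta^*\|$. Up to a constant, the log-likelihood is
$$\ell_n(\theta)=\frac1n\sum_i\Big[\log\cosh(Y_iX_i^\top\theta)-\tfrac12(X_i^\top\theta)^2\Big].$$
With $\hat\Sigma=\frac1n\sum_iX_iX_i^\top$, the EM iterates are $\theta_{t+1}=M_n(\theta_t)$, where
$$M_n(\theta)=\hat\Sigma^{-1}\frac1n\sum_iY_iX_i\tanh(Y_iX_i^\top\theta)=\theta+\hat\Sigma^{-1}\nabla\ell_n(\theta).$$
The sign of $\theta^*$ is not identifiable, so we measure error by $\operatorname{err}(\theta)=\min_\pm\|\theta\pm\theta^*\|^2$. Define
$$\varepsilon=\sqrt{\frac d{2n}},\qquad\lambda=\frac{\eta^2}{\varepsilon},\qquad T=\Big(1+\frac1{\eta^2+\varepsilon}\Big)\log(2+\lambda).\tag{1}$$
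The Fisher information in directions orthogonal to $\theta^*$ is
$$F(\eta)=\mathbb E\big(Y\tanh(YX^\top\theta^*)-X^\top\theta^*\big)^2 .$$
It satisfies $F(\eta)\sim2\eta^2$ as $\eta\to0$ and $F(\eta)\to1$ as $\eta\to\infty$. Our results are expressed through
$$R_{\rm opt}=\min\Big\{\eta^2,\frac d{nF(\eta)}\Big\},\qquad
R_{\rm EM}=\begin{cases}\frac43(\eta^2+\varepsilon),&\lambda\le1,\\[4pt]
\Big[1+\Big(\sqrt{\lambda^2+\frac23}-\sqrt{\lambda^2-1}\Big)^2\Big]\dfrac d{nF(\eta)},&\lambda>1.\end{cases}$$

**Initialization.** A start $\theta_0$ is *$b$-warm* if $\|\theta_0\|\ge b\min(1,\eta)$ and $|\cos\angle(\theta_0,\theta^*)|\ge b$. It may depend on the data.

The *spectral start* is computed as follows. Let $k\ge0$ be the least integer with $\frac1n\sum_iY_i^2\le2\cdot4^k$, and put $\tilde Y_i=2^{-k}Y_i$. Choose $\theta_0$ uniformly among the top unit eigenvectors of
$$\frac1n\sum_i\Big(\tilde Y_i^2\,\mathbf 1\{|\tilde Y_i|\le\log(1/\varepsilon)\}-1\Big)X_iX_i^\top.\tag{2}$$

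### 2.2 Main results

**Theorem 1.** *For all $\zeta,b\in(0,1)$ there is a constant $K$ such that the following hold for every $\theta^*\in\mathbb R^d$.*

*(a) (Exact error) Let $d\ge K$ and $n\ge Kd$. With probability at least $1-\zeta$, EM from the spectral start satisfies*
$$(1-\zeta)R_{\rm EM}\le\operatorname{err}(\theta_t)\le(1+\zeta)R_{\rm EM}\tag{3}$$
*for all $t\ge KT$. If $\lambda\ge K$, the same holds from every $b$-warm start.*

*(b) (Tail bound) Let $d\ge1$, $\delta\in(0,1)$ and $D=d+\log(1/\delta)\le n/K$. Define (1) with $D$ in place of $d$. With probability at least $1-\delta$,*
$$\operatorname{err}(\theta_t)\le K\Big(\frac1t+\eta^2+\sqrt{\frac Dn}\Big)\quad\text{for every start and all }t\ge1,$$
$$\operatorname{err}(\theta_t)\le K\max(1,\eta^{-2})\frac Dn\quad\text{for every $b$-warm start and all }t\ge KT.$$

Part (b) is Theorem 1 of [1] with weaker conditions on the start and without the logarithmic factors in the error. Part (a) replaces the upper bound by an asymptotic equality. The next theorem shows that a random start leads to the same error.

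**Theorem 2.** *For all $\zeta\in(0,1)$ and $\bar\eta,\rho_0>0$ there is a constant $K$ with the following property. Let $\eta\le\bar\eta$, $d\ge K$ and $n\ge Kd\log^2n$. Draw $\theta_0$ uniformly from the sphere of radius $\rho_0$, independently of the data. Then, with probability at least $1-\zeta$, (3) holds for all $t\ge KT'$, where*
$$T'=T+\frac{\log d}{\eta^2+\varepsilon}.$$

To compare EM with other estimators, define the *rescaled iterates*
$$\theta_t^\sharp=\sqrt{\frac{(\hat\lambda^2-1)_+}{\hat\lambda^2+2/3}}\;\theta_t,\qquad\hat\lambda=\frac1\varepsilon\Big(\frac1n\sum_iY_i^2-1\Big)_+.$$

**Theorem 3.** *For every $\zeta\in(0,1)$ there is a constant $K$ such that the following hold when $d\ge K$, $n\ge Kd$ and $\eta>0$.*

*(a) Let $\theta^*$ be uniform on the sphere of radius $\eta$. Every estimator $\hat\theta$, even one that knows $\eta$, has $\operatorname{err}(\hat\theta)\ge(1-\zeta)R_{\rm opt}$ with probability at least $1-\zeta$.*

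*(b) For every $\theta^*$, with probability at least $1-\zeta$, EM from the spectral start satisfies $\operatorname{err}(\theta_t^\sharp)\le(1+\zeta)R_{\rm opt}$ for all $t\ge KT$. The same holds in the setting of Theorem 2, with a constant $K(\zeta,\bar\eta,\rho_0)$ and $t\ge KT'$.*

**Corollary 1.** *Let $d\to\infty$ and $n/d\to\infty$. The minimax median of $\operatorname{err}$ over $\theta^*\in\mathbb R^d$ is $(1+o(1))\varepsilon$. For EM from the spectral start with $t/T\to\infty$, the worst-case median is $(8/3+o(1))\varepsilon$. For rescaled EM it is $(1+o(1))\varepsilon$.*

### 2.3 Tightness of the results

**Middle and high SNR regimes.** When $\lambda\to\infty$, the error of EM is $(1+o(1))\,d/(nF(\eta))$, and no estimator does better. If also $\eta\to\infty$, this equals $(1+o(1))\,d/n$, the error of least squares with known labels. In particular, the factor $\log\eta$ in the error bound of [1] can be removed, as conjectured there.

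**Low SNR regime.** The limiting ratio of the two errors is as follows.

| $\lambda$ | $1/2$ | $1$ | $2$ | $4$ | $\infty$ |
|---|---|---|---|---|---|
| $R_{\rm EM}/R_{\rm opt}$ | $4$ | $8/3$ | $1.18$ | $1.04$ | $1$ |

For $\lambda\le1$, EM returns a vector of squared length $(\eta^2+4\varepsilon)/3$ that is asymptotically orthogonal to $\theta^*$. For $\lambda>1$, its direction is optimal but it is too long. The loss comes from the likelihood itself: for bounded $\lambda$, the MLE has the same error (Appendix B.3).

**Global convergence.** Theorem 2 of [1] also assumes bounded SNR, and its error bounds tend to zero only when $n\gg d\log^2n$. Its proof uses a uniform deviation bound of order $n^{-1/2}\log n$ in the single direction $\theta^*$. We do not rely on that bound. The linear part of the deviation already has a supremum of order $\sqrt{d/n}$ over unit vectors, so large $d$ calls for a different argument.

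**Limitations.** The exact formulas hold in probability, and we give no rate for their $o(1)$ terms. Only Theorem 1(b) tracks the failure probability explicitly.

### 2.4 Towards uncertainty quantification

Let $\tilde\theta_t=-\theta_t$ if $\theta_t^\top\theta^*<0$, and $\tilde\theta_t=\theta_t$ otherwise. Let $\mathcal F$ be the Fisher information matrix at $\theta^*$. For $\lambda\le1$, put $m=0$ and $V=(\eta^2+4\varepsilon)/3$. For $\lambda>1$, put
$$m=\sqrt{\Big(1+\frac2{3\lambda^2}\Big)\Big(1-\frac1{\lambda^2}\Big)},\qquad V=\Big(1+\frac2{3\lambda^2}\Big)\frac d{nF(\eta)}.$$

**Theorem 4.** *Consider any sequence of instances with $n/d\to\infty$. Use the spectral start with $t/T\to\infty$. Alternatively, if $\eta$ is bounded and $n/(d\log^2n)\to\infty$, use the random start with $t/T'\to\infty$.*

*(a) If $d\to\infty$, then for deterministic unit vectors $e$ with $\sqrt d\,|e^\top\theta^*|=O(\eta)$,*
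$$\sqrt{d/V}\;e^\top(\tilde\theta_t-m\theta^*)\Rightarrow\mathcal N(0,1).$$

*(b) If $d$ is fixed and $n^{1/4}\eta\to\infty$, then $\sqrt n\,\mathcal F^{1/2}(\tilde\theta_t-\theta^*)\Rightarrow\mathcal N(0,I_d)$.*

*(c) If $d$ is fixed and $n^{1/4}\theta^*\to h$, then $\sqrt n\,\theta_t\theta_t^\top\Rightarrow\frac13\Lambda_+UU^\top$. Here $\Lambda$ and $U$ are the top eigenvalue and unit eigenvector of $\|h\|^2I+2hh^\top+\Gamma$, and $\Gamma$ is a centered symmetric Gaussian matrix with*
$$\mathbb E\,\Gamma_{ij}\Gamma_{kl}=2(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}).$$

Every sequence has a subsequence of one of these three types. When $d\to\infty$, one may replace $\eta^2$ by $\varepsilon\hat\lambda$ in $R_{\rm EM}$, $m$ and $V$ (Appendix D.3). Theorem 1 then gives confidence balls that are valid uniformly in $\theta^*$. Part (a) gives confidence intervals whenever $\liminf\lambda>1$.

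## 3 Overview of Techniques in Main Theorems

### 3.1 Proof Sketch of Theorem 1

**High and middle SNR regimes.** Near $\theta^*$, the EM map is almost affine, with fixed point $\theta^*+\mathcal F^{-1}\nabla\ell_n(\theta^*)$. The squared norm of this correction concentrates at $d/(nF(\eta))$.

**Low SNR regime.** Here the sampling noise is as strong as the signal, so comparing the sample and population operators cannot give a constant. Instead we keep the leading noise term. On the scale $\|\theta\|^2\asymp\varepsilon$,
$$\ell_n(\theta)=\tfrac12\theta^\top W\theta-\tfrac34\|\theta\|^4+o(\varepsilon^2),$$
where $W$ is the matrix (2). We show that EM nearly maximizes this quartic. Hence $3\|\theta_t\|^2$ and the Rayleigh quotient of $\theta_t$ both approach the top eigenvalue of $W$. The matrix $(W-\eta^2I)/(2\varepsilon)$ behaves like a Wigner matrix with a spike of strength $\lambda$, and this yields $R_{\rm EM}$.

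### 3.2 Proof Sketch of Theorem 2

Fix the data, and move the start along a great circle through the most unstable direction. While the iterates remain nearly orthogonal to that direction, EM stretches the arc by a factor $1+c(\eta^2+\varepsilon)$ per step. The starts that have not escaped therefore form an exponentially short interval. The random start has density $O(\sqrt d)$ along the circle, so it escapes in $O((\eta^2+\varepsilon)^{-1}\log d)$ steps.

### 3.3 Proof Sketch of Theorem 3

On a sphere the quartic term is constant, so the posterior is close to the exponential of a quadratic form. Tilting this form by a rank-one matrix bounds the posterior mass near any proposed direction. For large $\lambda$, a volume comparison suffices.

## 4 Conclusion

For symmetric two-component mixed linear regression, EM is asymptotically efficient far above the scale $(d/n)^{1/4}$. At that scale it overestimates the length of the signal, and one scalar correction makes it exactly minimax. We have not determined the exact error when $n/d$ stays bounded, or when the variance or the weights are also estimated. Theorem 2 does not cover unbounded SNR.

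## A Additional Notations

Outside Theorem 1(b) we set $D=d$, so that always $\varepsilon^2=D/(2n)$. Put
$$s=\eta^2+\varepsilon,\qquad\mu=\min(1,\eta^2),\qquad r=\varepsilon/\sqrt\mu,\qquad L=\log(1/\varepsilon).$$
Let $u=\theta^*/\eta$, or any fixed unit vector if $\eta=0$. Let $x=X^\top u$, and $P_e=I-ee^\top$ for a unit vector $e$. We write $\theta=\rho\varphi$ and $\theta_t=\rho_t\varphi_t$, with $\varphi,\varphi_t$ unit vectors.

The population objects are $\ell=\mathbb E\ell_n$ and $M(\theta)=\theta+\nabla\ell(\theta)$. A prime denotes a Jacobian, so
$$M'(\theta)=\mathbb E\big[Y^2\operatorname{sech}^2(YX^\top\theta)XX^\top\big].$$
The maps $M$ and $M_n$ are odd, so we may assume that a warm start has $\theta_0^\top u>0$. Define
$$\psi=Y\tanh(YX^\top\theta^*)-X^\top\theta^*=\mathbb E[Z\mid X,Y],\qquad S=\nabla\ell_n(\theta^*)=\frac1n\sum_i\psi_iX_i.$$
Then $\mathcal F=\mathbb E\psi^2XX^\top=I-M'(\theta^*)$. For $\eta>0$, put $h^*=\mathcal F^{-1}S$.

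Let $\bar\ell_n$ and $\bar M_n$ be $\ell_n$ and $M_n$ with $Y_i$ replaced by $y_i=Y_i\mathbf 1\{|Y_i|\le L\}$. Define $W$ and $\Xi$ by
$$W=\nabla^2\bar\ell_n(0)=\frac1n\sum_i(y_i^2-1)X_iX_i^\top=\eta^2I+2\theta^*\theta^{*\top}+\Xi.$$
The two largest eigenvalues of $W$ are $w_1\ge w_2$.

**Reduction to sequences.** If one of Theorems 1–3 failed, there would be a counterexample for each $K=1,2,\dots$, and $\varepsilon\to0$ along these instances. A subsequence lies in one of four regimes:

- **(H)** $\eta\to\infty$;
- **(M1)** $\eta\to\eta_\infty\in(0,\infty)$;
- **(M2)** $\eta\to0$ and $\lambda\to\infty$;
- **(L)** $\lambda\to\lambda_\infty<\infty$.

It therefore suffices to prove each conclusion eventually along such a sequence. The constants $c,C,K$ may depend on the sequence. When $\eta$ is bounded, $\bar\rho$ is a fixed radius exceeding $2(1+\eta)$ and the radius of the random start.

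A bound holds *with high probability* (whp) if, for each fixed $A_0$, it eventually holds with probability at least $1-e^{-A_0D}$. Its constants and deterministic $o(\cdot)$ terms may depend on $A_0$. Finite intersections preserve this property, and $e^{-D}\le\delta$ in Theorem 1(b).

## B Proof of Theorem 1

We first state the lemmas. Lemma 1 is proved in Appendix F and the others in Appendix E.

**Lemma 1.** *The following hold whp.*

*(a) $\|\hat\Sigma-I\|\le C\varepsilon$. For all $p\in(0,1]$ and all index sets with $|\mathcal A|\le pn$,*
$$\Big\|\frac1n\sum_{i\in\mathcal A}X_iX_i^\top\Big\|\le C\big(\varepsilon^2+p\log(e/p)\big).$$

*(b) $\sup_\theta\|M_n(\theta)-M(\theta)\|=o(1+\eta)$.*

*(c) If $\lambda\ge1$, then $\|S\|\le C\varepsilon\sqrt\mu$.*

*(d) If $\eta$ is bounded, then $\|\Xi\|\le C\varepsilon$ and $\sup_\theta\|\nabla\ell_n-\nabla\bar\ell_n\|\le C\varepsilon^2$. Moreover, for $\rho\le\bar\rho$,*
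$$\|\nabla^2\bar\ell_n(\theta)-\nabla^2\ell(\theta)-\Xi\|\le C(\varepsilon L\rho^2+\varepsilon^2L^3).$$

*(e) If $\eta$ is bounded, then $\sup_\theta\|\nabla^2\ell_n-\nabla^2\bar\ell_n\|\le C\varepsilon^2\max_iY_i^2$.*

Since $\|M(\theta)\|\le\sqrt{1+\eta^2}$, part (b) gives $\rho_t\le2(1+\eta)$ for all $t\ge1$.

**Lemma 2.** *(a) $\mathcal F$ equals $F(\eta)I$ on $u^\perp$, and $c\mu I\preceq\mathcal F\preceq\min(1,C\mu)I$. Also $\mathbb E|\psi|^k\le C_k\mu^{k/2}$. We have $F(\eta)\sim2\eta^2$ as $\eta\to0$, and $\|\mathcal F-I\|\to0$ as $\eta\to\infty$.*

*(b) If $\theta^\top\theta^*>0$, then $M(\theta)$ is a combination of $\theta$ and $\theta^*$ with positive coefficients. For fixed $\eta>0$, the iterates of $M$ converge to $\theta^*$ uniformly on compact subsets of this half-space. For bounded $\eta$ and every $a>0$, $\|\theta\|\ge a$ implies $\|M(\theta)\|\ge(1+\eta^2)a-Ca^3$.*

*(c) As $\eta\to\infty$, uniformly on $\|\theta\|\ge b$, the vector $M(\theta)/\eta$ approaches*
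$$M_\infty(\theta)=\tfrac2\pi\Big(\arcsin(\varphi^\top u)\,u+\sqrt{1-(\varphi^\top u)^2}\,\varphi\Big).$$
*We have $\|M_\infty\|\ge2/\pi$, and the iterates of $M_\infty$ converge to $u$ uniformly on $\{\varphi^\top u\ge b\}$.*

Population orbits stay in the plane spanned by $\theta$ and $u$, so these statements do not depend on $d$.

**Lemma 3.** *Let $\lambda\to\infty$. For each $\gamma>0$ there is $c_\gamma>0$ such that, whp, for all $\|h\|\le c_\gamma\eta$,*
$$\|\nabla\ell_n(\theta^*+h)-S+\mathcal Fh\|\le\gamma\mu(\|h\|+r).$$

For small $\eta$ we compare $M_n$ with the population map at $\theta^*=0$. That map is $M_0(\theta)=\kappa(\rho)\theta$, where $\kappa(\rho)=\mathbb E[Zx\tanh(\rho Zx)]/\rho$. Put $\Delta=s+\varepsilon L\rho^2$ and $\Delta_t=s+\varepsilon L\rho_t^2$.

**Lemma 4.** *Let $\eta\to0$. The following hold whp.*

*(a) For $\rho\le\bar\rho$, we have $\bar M_n'(\theta)=M_0'(\theta)+O(\Delta)$ and $M_n(\theta)=\kappa(\rho)\theta+O(\Delta\rho+\varepsilon^2)$.*

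*(b) Uniformly for $\rho^2=O(s)$,*
$$\bar M_n'(\theta)=I+W-3\rho^2I-6\theta\theta^\top+o(s),$$
$$M_n(\theta)=\theta+W\theta-3\rho^2\theta+o(s^{3/2}),\qquad\ell_n(\theta)=\tfrac12\theta^\top W\theta-\tfrac34\rho^4+o(s^2).$$

*(c) From every start, $\rho_t^2\le C(1/t+s)$ for all $t\ge1$.*

*(d) Fix $a,b>0$, let $bs\le\rho_0^2\le\bar\rho^2$, and put $t_0=\lfloor a/s\rfloor$. For $t\le t_0$, we have $\rho_t^2\ge c_{a,b}\,s$ and $\|\varphi_{t+1}-\varphi_t\|\le C\Delta_t$, with $C$ independent of $a$ and $b$. Also $\sum_{t<t_0}\Delta_t\le a+o(1)$.*

**Lemma 5.** *Let $\eta\to0$ and fix $b,\gamma>0$. Whp the following holds for some constant $K$. Suppose that $bs\le\rho_0^2\le\bar\rho^2$, and that $\varphi_0$ has a component of length at least $b$ in the span of the eigenvectors of $W$ with eigenvalue at least $w$. Then $\ell_n(\theta_t)\ge w_+^2/12-\gamma s^2$ for all $t\ge K/s$.*

By Lemma 4(b), for $\rho^2=O(s)$,
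$$\tfrac1{12}(w_1)_+^2-\ell_n(\theta)=\tfrac1{12}\big((w_1)_+-3\rho^2\big)^2+\tfrac12\big((w_1)_+-\varphi^\top W\varphi\big)\rho^2+o(s^2).$$
Both main terms on the right are nonnegative, and $\|W\|\le Cs$. So if Lemma 5 applies with $w\ge w_1-\gamma s$, then for all $t\ge K/s$,
$$\big((w_1)_+-3\rho_t^2\big)^2+\big((w_1)_+-\varphi_t^\top W\varphi_t\big)\rho_t^2\le C\gamma s^2.\tag{4}$$

**Lemma 6.** *In regime (L) with $D=d\to\infty$, let $A=(W-\eta^2I)/(2\varepsilon)$. Put $(z_*,q_*)=(2,0)$ if $\lambda_\infty\le1$, and $(z_*,q_*)=(\lambda_\infty+\lambda_\infty^{-1},\,1-\lambda_\infty^{-2})$ otherwise.*

*(a) In probability, the spectral distribution of $A$ converges to the semicircle law on $[-2,2]$, and its two largest eigenvalues converge to $z_*$ and $2$.*

*(b) For each $\gamma>0$ there is $\gamma'>0$ such that, with probability tending to one, every unit $\varphi$ with $\varphi^\top A\varphi\ge z_*-\gamma'$ satisfies $|(\varphi^\top u)^2-q_*|\le\gamma$.*

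**The final iterations when $\lambda\to\infty$.** In this case $\|h^*\|\le Cr$, $r=o(\eta)$ and $\eta/r\le\lambda$. Put $e_t=\theta_t-\theta^*-h^*$. While $\|\theta_t-\theta^*\|\le c_\gamma\eta$, Lemma 3 gives
$$e_{t+1}=(I-\hat\Sigma^{-1}\mathcal F)e_t+O\big(\gamma\mu(\|e_t\|+r)\big).$$
By Lemmas 1(a) and 2(a), for small $\gamma$,
$$\|e_{t+1}\|\le(1-c\mu)\|e_t\|+C\gamma\mu r.$$
Call the ball of radius $c_\gamma\eta/2$ about $\theta^*$ the *local ball*. An orbit that enters it stays in the range of Lemma 3. After $O(\mu^{-1}\log\lambda)$ further steps, and at all later times,
$$\|\theta_t-\theta^*-h^*\|\le C\gamma r.\tag{5}$$
This is the second bound of Theorem 1(b).

Given all $(x_i,Y_i)$, the vector $P_uS$ is centered Gaussian with covariance $n^{-2}\sum_i\psi_i^2\,P_u$. Since $\mathbb E\psi^4\le C\mu^2$, we have $\frac1n\sum_i\psi_i^2=(1+o_P(1))F(\eta)$. Hence, when $D=d\to\infty$,
$$\|P_uh^*\|^2=(1+o_P(1))\frac d{nF(\eta)}\asymp r^2,\qquad u^\top h^*=O_P\big((n\mu)^{-1/2}\big)=o_P(r).\tag{6}$$
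Since $\gamma$ is arbitrary, (5) and (6) give (3).

The spectral start is $\frac12$-warm with probability tending to one. Indeed, with such probability, $k$ lies in a deterministic set of at most three integers, each with $4^k\asymp1+\eta^2$. For each of them, the proof of the bound on $\Xi$ shows that (2) is within $O(\varepsilon)$ of a multiple of $I$ plus $2\cdot4^{-k}\theta^*\theta^{*\top}$. The last matrix has norm of order $\mu\gg\varepsilon$.

So when $\lambda\to\infty$, it remains to show that warm starts enter the local ball in $O(1+1/s)$ steps.

### B.1 High SNR Regime

By Lemmas 1(b) and 2(c), $M_n/\eta=M_\infty+o(1)$ uniformly on $\|\theta\|\ge b$, and $M_n$ preserves this set. The map $M_\infty$ is uniformly continuous in $\varphi$. Thus $\theta_t/\eta$ follows the orbit of $M_\infty$ to within $o(1)$ for any fixed number of steps. By Lemma 2(c), $\theta_t$ enters the local ball in $O(1)$ steps.

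### B.2 Middle SNR Regime

**Case (M1).** By Lemmas 1(b) and 2(b), the first iterate has $c\le\rho_1\le\bar\rho$ and $\varphi_1^\top u\ge b/2$. On the ball of radius $\bar\rho$, the map $M_n$ is uniformly within $o(1)$ of the population map at $\eta_\infty u$, which is Lipschitz. Lemma 2(b) then gives entry in $O(1)$ steps.

**Case (M2).** Here $s\sim\eta^2$ and $\|\Xi\|=o(\eta^2)$. So $w_1\sim3\eta^2$, the other eigenvalues of $W$ are $(1+o(1))\eta^2$, and the top eigenvector is $\pm u+o(1)$. If $\rho_0>\bar\rho$, first take one step as in case (M1). Lemma 5 then applies with $w=w_1$. By (4), after $O(1/s)$ steps both $|\rho_t/\eta-1|$ and $1-(\varphi_t^\top u)^2$ are below any prescribed constant. Thus $\theta_t$ or $-\theta_t$ lies in the local ball.

### B.3 Low SNR Regime

The first bound of Theorem 1(b) follows from Lemma 4(c) when $\eta\to0$, and from $\rho_t\le2(1+\eta)$ otherwise. In regime (L) it implies the second bound, because $s\le C\varepsilon^2/\eta^2$.

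For Theorem 1(a), note that $k=0$ with probability tending to one. The spectral start is then a top eigenvector of $W$, so (4) holds. Lemma 6(a) gives $w_1=\varepsilon(\lambda_\infty+2z_*+o_P(1))\asymp s$. By (4) and Lemma 6(b), up to arbitrarily small errors and for all $t\ge K/s$,
$$\frac{\rho_t^2}\varepsilon=\frac{\lambda_\infty+2z_*}3,\qquad(\varphi_t^\top u)^2=q_*.\tag{7}$$
Insert these values in $\operatorname{err}(\theta_t)=\rho_t^2+\eta^2-2\rho_t\eta|\varphi_t^\top u|$. For $\lambda_\infty\le1$, the result is $\frac43(1+\lambda_\infty)\varepsilon$. For $\lambda_\infty>1$, it is
$$\frac\varepsilon{\lambda_\infty}\Big(2\lambda_\infty^2+\tfrac23-2\sqrt{(\lambda_\infty^2+\tfrac23)(\lambda_\infty^2-1)}\Big).$$
The two expressions agree at $\lambda_\infty=1$. Since $d/(nF(\eta))\sim\varepsilon/\lambda$, each equals $(1+o(1))R_{\rm EM}$ in its range. This proves Theorem 1. ∎

The MLE is a fixed point of EM, so it has squared norm $O(s)$ by Lemma 4(c). Its likelihood is at least that of $\theta_t$. It therefore satisfies (4) and (7) as well.

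## C Global Convergence of EM

We prove Theorem 2. Now $d\to\infty$, $\eta$ is bounded, and $\varepsilon\log n\to0$. With probability tending to one, $\max_iY_i^2\le C\log n$. Lemma 1(e) then gives $\sup_\theta\|M_n'-\bar M_n'\|=o(\varepsilon)$, so the Jacobian expansions of Lemma 4 hold for $M_n'$. We fix data on which these bounds and the lemmas hold. Only the start remains random.

### C.1 At or Below the Threshold

Suppose we are in regime (L) with $\lambda_\infty\le1$. By Lemma 6(a), for each $\gamma>0$ a fixed positive fraction of the eigenvalues of $W$ exceed $w_1-\gamma s$. With probability tending to one, $\varphi_0$ has a component of constant length in their span. Lemma 5 gives (4), and Appendix B.3 completes the proof.

### C.2 Escape from the Equator Above the Threshold

In regime (M1), put $v=u$. In the remaining cases, let $v$ be a top unit eigenvector of $W$. In those cases $w_1-w_2\ge cs$. Write
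$$\varphi_0=v\sin\omega+e\cos\omega,$$
where $e$ is uniform on the unit sphere of $v^\perp$. The angle $\omega$ is independent of $e$ and has density proportional to $\cos^{d-2}\omega$. This density is at most $C\sqrt d$, and $\mathbb P(|\omega|>a)\to0$ for fixed $a>0$. We take $a$ small, fix $e$, and let $\omega$ range over $[-a,a]$.

**The norm stays large enough.** We claim that $\rho_t^2\ge cs$ for all $t$ and all such $\omega$, outside a set of $e$ of probability $o(1)$.

In regime (M1), Lemmas 1(b) and 2(b) show that $\{\rho\ge c\}$ is invariant for small $c$. If $\eta\to0$, a positive fraction of the eigenvalues of $W$ exceed $s/2$, and a typical $e$ has a component of constant length in their span. Lemma 5 gives $\ell_n(\theta_t)\ge s^2/50$ for $t\ge K/s$. By Lemma 4(b), this forces $\rho_t^2\ge cs$. Lemma 4(d) covers $t\le K/s$.

**The first iterations.** Define
$$\tau_t=\frac1{\rho_t}\frac{\partial\theta_t}{\partial\omega},\qquad N(\theta)=\frac{\rho}{\|M_n(\theta)\|}M_n'(\theta).$$
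Then $\tau_{t+1}=N(\theta_t)\tau_t$ and $\tau_0=v\cos\omega-e\sin\omega$. In regime (M1), put $t_0=0$. Otherwise put $t_0=\lfloor a/s\rfloor$.

The function $\kappa$ decreases and $\rho\kappa(\rho)$ increases. Hence $M_0'(\theta)=\kappa(\rho)(I-\chi\varphi\varphi^\top)$ with $\chi\in[0,1]$. For $t<t_0$, Lemma 4 gives
$$N(\theta_t)=I-\chi_t\varphi_t\varphi_t^\top+O(\Delta_t),\qquad\varphi_{t+1}=\varphi_t+O(\Delta_t).$$
In particular $\|\tau_t\|\le2$ if $a$ is small. Split $\tau_t=\alpha_t\varphi_t+\tau_t^\perp$ with $\tau_t^\perp\perp\varphi_t$. Then
$$|\alpha_{t+1}|\le|\alpha_t|+C\Delta_t,\qquad\|\tau_{t+1}^\perp-\tau_t^\perp\|\le C\Delta_t.$$
Since $\alpha_0=0$, we get $\|\tau_{t_0}-v\|\le Ca+o(1)$. Fix $a$ so that this is at most $1/4$.

**An expanding cone.** For $t\ge t_0$ we have $cs\le\rho_t^2\le Cs$. We claim that at such points, whenever $|v^\top\varphi|\le b$ with $b$ small,
$$v^\top Nv\ge\max\{1,\|P_vNP_v\|\}+c_1s,\qquad\|P_vNv\|+\|v^\top NP_v\|\le Cbs+o(s).\tag{8}$$

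Suppose first that $\eta\to0$, and put $q=\varphi^\top W\varphi$. Lemma 4(b) gives
$$N=(1-q)I+W-6\theta\theta^\top+o(s).$$
So $v^\top Nv\ge1-q+w_1-Cb^2s-o(s)$ and $\|P_vNP_v\|\le1-q+w_2+o(s)$. The off-diagonal blocks come from $6\theta\theta^\top$ and the error term. Since $q\le w_2+b^2(w_1-w_2)$, (8) follows.

In regime (M1), we have $M_n=M+o(1)$ and $M_n'=M'+o(1)$, and $M,M'$ are Lipschitz. It is enough to consider the population map at $\theta\perp u$. There $g=X^\top\varphi$ is independent of $(x,Y)$. Put
$$k(y)=\mathbb E_g\big[y^2\operatorname{sech}^2(\rho yg)\big]=\mathbb E_g\big[yg\tanh(\rho yg)\big]/\rho,\qquad j=\mathbb Ek(Y).$$
Then $M(\theta)=j\theta$, and $M'(\theta)$ is diagonal in any orthonormal basis containing $u$ and $\varphi$.

- Its eigenvalue at $u$ is $\mathbb E[x^2k(Y)]$. This exceeds $j$, because $k(Y)$ and $\mathbb E[x^2\mid Y]$ both increase strictly with $|Y|$.
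- Its eigenvalue at $\varphi$ lies in $[0,j]$, because $g^2$ increases and $\operatorname{sech}^2(\rho Yg)$ decreases with $|g|$.
- Its other eigenvalues equal $j$.

Compactness in $\rho$ and $\eta$ gives (8).

Fix $b<1/4$ so small that the second bound in (8) is at most $c_1s/2$. Then $N$ preserves the cone $\{\tau:\|P_v\tau\|\le v^\top\tau\}$. On this cone it multiplies $v^\top\tau$ by at least $1+c_1s/2$.

**Few starts remain.** Let $\Omega_t$ be the set of $\omega\in[-a,a]$ with $|v^\top\varphi_k|\le b$ for all $t_0\le k\le t$, and let $\Omega_{t_0-1}=[-a,a]$. Suppose that $\Omega_{t-1}$ is an interval. On it, $\tau_t$ lies in the cone and $v^\top\tau_t\ge\frac12(1+c_1s/2)^{t-t_0}$. The function $f(\omega)=v^\top\varphi_t$ satisfies
$$f'=v^\top\tau_t-f\,\varphi_t^\top\tau_t\ge(1-\sqrt2\,|f|)\,v^\top\tau_t.$$
Thus $f$ increases strictly wherever $|f|\le1/3$, and it cannot re-enter $[-b,b]$ after leaving. So $\Omega_t$ is an interval, of length at most $8b(1+c_1s/2)^{-(t-t_0)}$.

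For $t=t_0+\lceil Cs^{-1}\log d\rceil$, this length is $o(d^{-1/2})$. With probability tending to one, some iterate up to that time therefore has $|v^\top\varphi_t|>b$ and $\rho_t^2\ge cs$. In regimes (M1) and (M2), this iterate is a warm start. In regime (L), it satisfies the hypothesis of Lemma 5 with $w=w_1$. Appendix B completes the proof. ∎

## D Minimax Error and Limit Laws

We use the following result on spherical integrals. Let $\mathrm{sc}$ be the semicircle law, and let $G(z)=(z-\sqrt{z^2-4})/2$ be its Stieltjes transform.

**Lemma 7** ([17, Theorem 1.6], real case, semicircle limit). *Let $B_d$ be symmetric $d\times d$ matrices of bounded norm. Suppose that their spectral distributions converge to $\mathrm{sc}$ and their top eigenvalues converge to $z_0\ge2$. Then, for $\beta>0$ and $\varphi$ uniform on the unit sphere,*
$$\frac1d\log\mathbb E_\varphi\,e^{\beta d\,\varphi^\top B_d\varphi/2}\to J(\beta,z_0)=\frac12\Big(\beta z-1-\log\beta-\int\log(z-y)\,\mathrm{sc}(dy)\Big),$$
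*where $z=z_0$ if $\beta\ge G(z_0)$, and $z=\beta+1/\beta$ otherwise.*

The cited theorem also assumes that the smallest eigenvalue converges, which can be arranged along subsequences. We apply it to random matrices along almost surely convergent subsequences. From the formula,
$$J(1,2)=\tfrac14,\qquad\partial_{z_0}J(\beta,z_0)=\tfrac12\big(\beta-G(z_0)\big)_+.\tag{9}$$

### D.1 Proof of Theorem 3(a)

Let $e$ be the direction of $\hat\theta$, chosen arbitrarily if $\hat\theta=0$. Then
$$\operatorname{err}(\hat\theta)\ge\eta^2\big(1-(e^\top u)^2\big).\tag{10}$$

**Regime (L).** We have $n\eta^2\varepsilon=\lambda d/2$ and $ns^2=O(d)$. By Lemma 4(b), on a set of data of probability tending to one, the posterior density of $u$ is proportional to
$$\exp\big(\lambda_\infty d\,\varphi^\top A\varphi/2+o(d)\big),$$
uniformly in $\varphi$. Fix $q>q_*$. If $\lambda_\infty=0$, the set $\{(e^\top\varphi)^2\ge q\}$ has posterior mass at most $e^{-cd}$, by concentration on the sphere.

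If $\lambda_\infty>0$, bound the indicator of this set by $\exp\big(\lambda_\infty d\,\gamma((e^\top\varphi)^2-q)/2\big)$, with $\gamma>0$. The matrix $A+\gamma ee^\top$ has the same limiting spectral distribution as $A$, and its top eigenvalue is at most $z_*+\gamma+o(1)$. By Lemma 7, the posterior mass is at most
$$\exp\Big(d\big[J(\lambda_\infty,z_*+\gamma)-J(\lambda_\infty,z_*)-\lambda_\infty\gamma q/2+o(1)\big]\Big).$$
By (9), the right derivative of $J(\lambda_\infty,\cdot)$ at $z_*$ is $\lambda_\infty q_*/2$. The exponent is therefore negative for small $\gamma$.

In both cases $(e^\top u)^2\le q_*+o_P(1)$. Since $\eta^2(1-q_*)\sim R_{\rm opt}$, (10) gives the claim.

**Regimes with $\lambda\to\infty$.** Put $R=d/(nF(\eta))$ and $d_1=d-1$. Then $R=o(\eta^2)$, so eventually $R=R_{\rm opt}$. Let $\Pi$ be the prior and set
$$\mathcal Z=\int e^{n(\ell_n(\theta)-\ell_n(\theta^*))}\,\Pi(d\theta).$$
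This is the marginal density of the data divided by their density under $\theta^*$.

Consider the points $\theta=\sqrt{\eta^2-\|h\|^2}\,u+h$, with $h\perp u$ and $\|h-P_uh^*\|\le2\sqrt R$. They satisfy $\theta-\theta^*=h+o(r)$. Integrate the bound of Lemma 3, and use (6) and $n\mu r^2=d/2$. Uniformly over these points,
$$n\big(\ell_n(\theta)-\ell_n(\theta^*)\big)=\frac d2-\frac d{2R}\|h-P_uh^*\|^2+o_P(d).$$
The integral over $h$ of the Gaussian factor is at least $\frac12(2\pi R/d)^{d_1/2}$. Surface measure dominates $dh$, and the sphere has area $\eta^{d_1}(2\pi/d)^{d_1/2}\exp(d/2+o(d))$. So, with probability tending to one,
$$\mathcal Z\ge\mathcal Z_0:=\big((1-\zeta/2)R/\eta^2\big)^{d_1/2}.$$

For fixed data, (10) confines the parameters with $\operatorname{err}(\hat\theta)\le(1-\zeta)R$ to two caps. Their prior mass is at most $C((1-\zeta)R/\eta^2)^{d_1/2}$. On $\{\mathcal Z\ge\mathcal Z_0\}$, the joint law of parameter and data is at most $\mathcal Z_0^{-1}$ times the product of its marginals. Therefore
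$$\mathbb P\big(\operatorname{err}(\hat\theta)\le(1-\zeta)R\big)\le o(1)+C\Big(\frac{1-\zeta}{1-\zeta/2}\Big)^{d_1/2}\to0.\qquad∎$$

### D.2 Proof of Theorem 3(b) and Corollary 1

We have $\varepsilon\hat\lambda=\eta^2+O_P((1+\eta^2)/\sqrt n)$. Since $d\to\infty$, it follows that $\hat\lambda\to\lambda_\infty$ in regime (L) and $\hat\lambda/\lambda\to1$ otherwise, in probability.

- If $\lambda_\infty<1$, then $\theta_t^\sharp=0$ with probability tending to one. Its error is $\eta^2\sim R_{\rm opt}$.
- If $1\le\lambda_\infty<\infty$, then (7) shows that $\|\theta_t^\sharp\|^2/\eta^2$ and $(\varphi_t^\top u)^2$ both approach $q_*$. The error is asymptotic to $\eta^2(1-q_*)\sim R_{\rm opt}$.
- If $\lambda\to\infty$, then $\|\theta_t^\sharp-\theta_t\|=O_P(\eta/\lambda^2)=o_P(r)$, and $R_{\rm EM}\sim R_{\rm opt}$.

This proves Theorem 3(b).

For the corollary, note that $R_{\rm opt}$ and $R_{\rm EM}$ are $o(\varepsilon)$ when $\lambda\to\infty$. In regime (L), $R_{\rm opt}/\varepsilon\to\min(\lambda_\infty,1/\lambda_\infty)$, whose maximum is $1$. The limit of $R_{\rm EM}/\varepsilon$ increases on $[0,1]$ to $8/3$ and then decreases. Apply Theorems 1(a) and 3. ∎

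### D.3 Proof of Theorem 4

We may work along subsequences in one regime. If $d$ is fixed, a random start has overlap at least $b$ with $u$, and with a top eigenvector of $W$, with probability $1-O(b)$. So (4) and (5) apply to it without Appendix C.

(a) If $\theta^*=0$, choose $u\perp e$. The law of $\tilde\theta_t$ is invariant under orthogonal maps that fix $u$. Hence $\tilde\theta_t=\alpha u+\beta\xi$, where $\xi$ is uniform on the unit sphere of $u^\perp$ and independent of $(\alpha,\beta)$. We have
$$\beta^2=(1+o_P(1))V,\qquad\alpha=m\eta+o_P(\sqrt V).$$
In regime (L) this is (7). Otherwise it follows from (5), (6) and $1-m=O(\lambda^{-2})$. Finally, $\sqrt d\,e^\top u=O(1)$ and $\sqrt d\,e^\top\xi\Rightarrow\mathcal N(0,1)$.

(b) By (5), $\sqrt n\,\mathcal F^{1/2}(\tilde\theta_t-\theta^*)=\sqrt n\,\mathcal F^{-1/2}S+o_P(1)$. The vectors $\mathcal F^{-1/2}\psi_iX_i$ are centered and isotropic. They have bounded fourth moments by Lemma 2(a), so Lyapunov's theorem applies.

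(c) The truncation bias in $W$ is $O(e^{-cL^2})=o(n^{-1/2})$. Lyapunov's theorem gives $\sqrt nW\Rightarrow\|h\|^2I+2hh^\top+\Gamma$. The limit has a density, so its top eigenvalue is almost surely simple. By (4), $\theta_t\theta_t^\top=\frac13(w_1)_+vv^\top+o_P(n^{-1/2})$, where $v$ is a top unit eigenvector of $W$. Apply the continuous mapping theorem. ∎

For the plug-in statements in Section 2.4, use the limits of $\hat\lambda$ from Appendix D.2. In each regime, the substitution changes $R_{\rm EM}$ and $V$ by a factor $1+o_P(1)$, and changes $m$ by $o_P(\sqrt V/\eta)$.

## E Deferred Lemmas

### E.1 The Population Operator: Proof of Lemma 2

(a) Since $\psi$ depends only on $(x,Y)$, the eigenvalues of $\mathcal F$ are $\mathbb E\psi^2$ on $u^\perp$ and $\mathbb E\psi^2x^2$ along $u$. They are positive and continuous for $\eta>0$. They are at most one because $M'\succeq0$.

The moment bound follows from $|\psi|\le\eta|x|(1+Y^2)$ when $\eta\le1$, and from Jensen's inequality otherwise. As $\eta\to0$, $\psi/\eta\to x(Z^2-1)$, so the two eigenvalues are asymptotic to $2\eta^2$ and $6\eta^2$. As $\eta\to\infty$, $\psi\to Z$, so both tend to one.

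(b) Population convergence is due to [5]. We include a short proof. All expressions are even in $Y$, so take $Y=X^\top\theta^*+Z$, and put $Q=YX^\top\theta$. Stein's lemma gives
$$M(\theta)=\mathbb E[\tanh Q+Q\operatorname{sech}^2Q]\,\theta^*+\mathbb E[Y^2\operatorname{sech}^2Q]\,\theta.$$
If $\theta^\top\theta^*>0$, then $Q$ is a product of positively correlated Gaussians. Its density at any $q>0$ exceeds its density at $-q$, so both coefficients are positive. Thus $M$ strictly decreases the angle to $u$ unless that angle is zero.

Next, $\varphi^\top M(\rho\varphi)$ increases with $\rho$. It is at least $(1+\eta^2)\rho-C\rho^3$, because $q\tanh q\ge q^2-q^4/3$. This proves the norm bound.

It follows that each orbit stays in a compact subset of the half-space. The angle is constant on its limit set, which is invariant, so the limit set lies on the ray through $u$. On that ray $M$ is increasing and strictly concave, with fixed point $\theta^*$, which therefore attracts the whole ray. Finally, $\|M'(\theta^*)\|<1$. So the basin of $\theta^*$ is open, it contains the orbit, and convergence is uniform on its compact subsets.

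(c) Uniformly on $\rho\ge b$, the difference $\eta^{-1}Y\tanh(YX^\top\theta)-|x|\operatorname{sign}(X^\top\varphi)$ tends to zero in $L^2$. Gaussian integration by parts gives $\mathbb E[X|x|\operatorname{sign}(X^\top\varphi)]=M_\infty(\theta)$. From the formula, $\varphi^\top M_\infty(\theta)\ge2/\pi$. The map $M_\infty$ is continuous in $\varphi$, sends the ray through $u$ to $u$, and strictly decreases every angle in $(0,\pi/2)$. Compactness gives uniform convergence. ∎

### E.2 Linearization: Proof of Lemma 3

**Bounded SNR.** Let $\|\theta-\theta^*\|\le c_\gamma\eta$ with $c_\gamma\le1$. Lemma 1(d) gives $\nabla^2\bar\ell_n(\theta)=\nabla^2\ell(\theta)+o(\eta^2)$. The inequality $|\tanh^2a-\tanh^2b|\le|a-b|(|a|+|b|)$ gives $\|\nabla^2\ell(\theta)+\mathcal F\|\le Cc_\gamma\eta^2$. Integrate along the segment and choose $c_\gamma$ small. Replacing $\bar\ell_n$ by $\ell_n$ costs $O(\varepsilon^2)=o(\mu r)$.

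**High SNR.** Now $\mu=1$ and $r=\varepsilon$. Put $a_i=X_i^\top\theta^*$, $b_i=X_i^\top h$ and
$$g_i=Y_i\big[\tanh(Y_i(a_i+b_i))-\tanh(Y_ia_i)\big].$$
Then $\nabla\ell_n(\theta^*+h)-S=\frac1n\sum_ig_iX_i-\hat\Sigma h$, and $\|\hat\Sigma-\mathcal F\|=o(1)$. We claim that
$$|g_i|\le8|b_i|+\min\{4Z_i^2|b_i|,\,4|Z_i|\}.$$
Always $|g_i|\le\min\{Y_i^2|b_i|,2|Y_i|\}$, which settles the case $|Y_i|\le2|Z_i|$. Otherwise $|Y_i|\le2|a_i|$. If then $|b_i|\ge|a_i|/2$, we have $|g_i|\le8|b_i|$. If instead $|b_i|\le|a_i|/2$, the mean value theorem gives
$$|g_i|\le Y_i^2\operatorname{sech}^2(Y_i^2/4)\,|b_i|\le8|b_i|.\tag{11}$$

By Cauchy–Schwarz, a set of indices on which $|g_i|\le k_i|b_i|$ contributes at most $\|\frac1n\sum k_iX_iX_i^\top\|\,\|h\|$. Fix $K_0\ge1$ and a small $p$, and let $\|h\|\le p^{3/2}\eta/3$. Split the indices into four groups.

1. *$|Z_i|>L$.* The truncation argument of Appendix F(d), applied to $Z_i$, bounds the contribution by $C\varepsilon^2(\|h\|+1)$.
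2. *$K_0<|Z_i|\le L$.* The Bernstein bound used for $\Xi$ gives at most $\big(12\,\mathbb E Z^2\mathbf 1\{|Z|>K_0\}+C\varepsilon\big)\|h\|$.
3. *$|Z_i|\le K_0$, and either $|a_i|<p\eta$ or $|b_i|>p\eta/2$.* Whp the first condition holds for at most $pn$ indices, by a binomial tail bound. So does the second, since $\sum_ib_i^2\le2n\|h\|^2$. Lemma 1(a) bounds the contribution by $CK_0^2(\varepsilon^2+p\log(e/p))\|h\|$.
4. *All other indices.* Here (11) applies and $|Y_i|\ge p\eta/2\to\infty$. The contribution is $o(1)\|h\|$.

Choose $K_0$ large and then $p$ small. ∎

### E.3 Expansion at Small SNR: Proof of Lemma 4

Expand $M'(\theta)$ to second order in $\theta^*$. The linear term vanishes because $y^2\operatorname{sech}^2(ya)$ is even in $y$. Hence $\|M'(\theta)-M_0'(\theta)\|\le C\eta^2$ for $\rho\le\bar\rho$. Also, $|\operatorname{sech}^2q-1+q^2|\le q^4$ and Gaussian moments give
$$\nabla^2\ell(\theta)=\eta^2I+2\theta^*\theta^{*\top}-3\rho^2I-6\theta\theta^\top+O(\eta^2\rho^2+\rho^4).$$
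By Lemma 1, $\bar M_n'=I+\nabla^2\bar\ell_n+O(\varepsilon(s+\rho^2))$. Lemma 1(d) now yields the Jacobian expansions in (a) and (b). Integrate them from the origin, where $\ell_n$ and $\nabla\bar\ell_n$ vanish, and use $\|\nabla\ell_n-\nabla\bar\ell_n\|\le C\varepsilon^2=o(s^{3/2})$. This gives the other expansions.

(c) On $[0,\bar\rho]$ we have $\max(c,1-3\rho^2)\le\kappa(\rho)\le1-c\rho^2$. So for $t\ge1$,
$$\rho_{t+1}\le\rho_t(1-c\rho_t^2+Cs)+C\varepsilon^2.$$
Take $C_1$ large. If $\rho_t^2\ge C_1s$, then $\rho_{t+1}^{-2}\ge\rho_t^{-2}+c$. Otherwise $\rho_{t+1}^2\le2C_1s$. These two facts prove (c).

(d) While $\rho_t\ge\varepsilon$, we have $\varepsilon^2\le s\rho_t$, and hence $\theta_{t+1}=\kappa(\rho_t)\theta_t+O(\Delta_t\rho_t)$. This gives the bound on $\varphi_{t+1}-\varphi_t$. It also gives $\rho_{t+1}^{-2}\le(1+Cs)\rho_t^{-2}+C$. By induction, for $t\le t_0$,
$$\rho_t^{-2}\le e^{Ca}\big((bs)^{-1}+Ct\big)=O(1/s),$$
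so the condition $\rho_t\ge\varepsilon$ persists. Finally, (c) gives $\sum_{t<t_0}\varepsilon L\rho_t^2=O(\varepsilon L^2)=o(1)$. ∎

### E.4 Ascent of the Likelihood: Proof of Lemma 5

Choose $a$ in Lemma 4(d) so that $\|\varphi_{t_0}-\varphi_0\|\le b/2$. Put $H=W/s$ and $\vartheta_k=\theta_{t_0+k}/\sqrt s$. Then $\|H\|\le C$, $\|\vartheta_0\|\ge c$ and $\|\vartheta_k\|\le C$. By Lemma 4(b),
$$\vartheta_{k+1}=\vartheta_k+s\big(H\vartheta_k-3\|\vartheta_k\|^2\vartheta_k\big)+o(s).$$
By Grönwall's inequality, $\vartheta_k=\vartheta(ks)+o(1)$ for bounded $ks$, where $\dot\vartheta=H\vartheta-3\|\vartheta\|^2\vartheta$ and $\vartheta(0)=\vartheta_0$. The constants do not depend on the dimension or on the start.

The solution $\vartheta(\tau)$ is parallel to $e^{\tau H}\vartheta_0$. Let $z=\|\vartheta\|^2$ and $q=\vartheta^\top H\vartheta/z$. Then
$$\dot z=2z(q-3z),\qquad\dot q=2\big(\|H\vartheta\|^2/z-q^2\big)\ge0.$$
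Fix $\gamma'>0$. The fraction of $z$ carried by eigenvalues below $w/s-\gamma'/2$ is at most $4b^{-2}e^{-\gamma'\tau}$. So $q\ge w/s-\gamma'$ after a bounded time, at which $z$ is still bounded below. From then on, $\dot z\ge2\gamma'z$ whenever $3z\le w/s-2\gamma'$.

For an upper bound, fix $\tau$ and put $y=3z-q(\tau)_+$ on $[0,\tau]$. Since $q$ is nondecreasing, $\dot y\le-2y^2$ wherever $y>0$. Hence $y(\tau)\le1/(2\tau)$.

So at all times beyond some constant,
$$(w/s-2\gamma')_+\le3z\le q_++\gamma'.$$
The right inequality gives $qz\ge3z^2-C\gamma'$, whatever the sign of $q$. Therefore
$$\tfrac12qz-\tfrac34z^2\ge\tfrac34z^2-C\gamma'\ge\tfrac1{12}(w/s)_+^2-C\gamma'.$$
Take $\gamma'$ small. By Lemma 4(b), the claim holds at one time $t=O(1/s)$. It persists because EM never decreases $\ell_n$. ∎

### E.5 The Spectrum of $W$: Proof of Lemma 6

Put $d_1=d-1$ and $c_i=(y_i^2-1)/(2\varepsilon n)$. Write $X_i=(x_i,U_i)$ in a basis beginning with $u$. The vectors $U_i\sim\mathcal N(0,I_{d_1})$ are independent of all $(x_j,Y_j)$. The law of large numbers and $\varepsilon L^2\to0$ give, in probability,
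$$d_1\sum_ic_i^2\to1,\qquad d_1\sum_ic_i^2x_i^2\to1,\qquad d_1\max_i|c_i|\to0.$$
The averages of $y_i^2-1$ and $(y_i^2-1)x_i^2$ are $\eta^2$ and $3\eta^2$, up to $O_P(n^{-1/2})=o_P(\varepsilon)$. Hence, in operator norm,
$$A=\begin{pmatrix}\lambda_\infty&g^\top\\g&B\end{pmatrix}+o_P(1),\qquad g=\sum_ic_ix_iU_i,\qquad B=\sum_ic_i(U_iU_i^\top-I).$$
It suffices to prove the lemma for this block matrix, which we again call $A$. Its norm is bounded by Lemma 1(d).

**The bulk of $B$.** Condition on the $c_i$ and fix $z$ with $\operatorname{Im}z>0$. Put
$$R=(z-B)^{-1},\qquad R_i=(z-B+c_iU_iU_i^\top)^{-1},\qquad Q_i=U_i^\top R_iU_i.$$
The matrix $R_i$ is independent of $U_i$. The resolvent identity gives
$$U_i^\top RU_i=Q_i+c_iQ_i^2+c_i^2Q_i^2\,U_i^\top RU_i,\qquad|\operatorname{tr}R-\operatorname{tr}R_i|\le C|c_i|\|U_i\|^2.$$
Also $\mathbb EQ_i=\mathbb E\operatorname{tr}R_i$ and $\mathbb EQ_i^2=\mathbb E(\operatorname{tr}R)^2+O(d)$. Substitute these into
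$$z\operatorname{tr}R-d_1=\sum_ic_i(U_i^\top RU_i-\operatorname{tr}R).$$
For $G_n=\operatorname{tr}R/d_1$, we obtain $z\,\mathbb EG_n-1=\mathbb EG_n^2+o(1)$. The Efron–Stein inequality gives $\operatorname{Var}G_n\le C\sum_ic_i^2\to0$. So $G_n\to G(z)$, which is the semicircle law.

**The edge of $B$.** For a fixed unit vector $\varphi$, conditionally on the $c_i$,
$$\mathbb E\,e^{d_1\varphi^\top B\varphi/2}=\prod_i(1-d_1c_i)^{-1/2}e^{-d_1c_i/2}=e^{d_1/4+o(d)}.$$
By Markov's inequality, $d_1^{-1}\log\mathbb E_\varphi e^{d_1\varphi^\top B\varphi/2}\le\frac14+o_P(1)$. By (9), $J(1,z_0)>\frac14$ for every $z_0>2$. Lemma 7 therefore forces the top eigenvalue of $B$ to converge to $2$. Interlacing gives the claims about the bulk and the second eigenvalue of $A$.

**The first row.** Fix a real $z>2$ and let $R=(z-B)^{-1}$, which has bounded norm with probability tending to one. The pairs $(x,Y)$ and $(-x,Y)$ have the same law. So, given all $(|x_i|,Y_i,U_i)$, the signs of the $x_i$ are independent and uniform.

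Put $E=\sum_ic_i^2x_i^2U_iU_i^\top$. Under this conditioning, $g^\top Rg$ has mean $\operatorname{tr}(RE)$ and variance at most $2\|R\|^2\|E\|_F^2$. Averaging over the $U_i$ gives
$$\Big\|E-\sum_ic_i^2x_i^2\,I\Big\|_F^2=O_P\Big(d^2\sum_ic_i^4x_i^4\Big)=O_P(1/n).$$
The variance is thus $O_P(1/d)$. The mean is $(1+o_P(1))\operatorname{tr}R/d_1+O_P(\sqrt{d/n})$. So $g^\top Rg\to G(z)$, and the Schur complement satisfies
$$\Phi(z):=z-\lambda_\infty-g^\top Rg\to\frac1{G(z)}-\lambda_\infty.$$

Above the spectrum of $B$, the function $\Phi$ is increasing and concave, and its zeros are the eigenvalues of $A$ there. The limit has a zero in $(2,\infty)$ exactly when $\lambda_\infty>1$, and that zero is $z_*$. This proves (a).

If $\lambda_\infty>1$, the squared overlap of the top eigenvector with $u$ equals $1/\Phi'$ at the top eigenvalue. Concavity gives convergence of the derivative, so this overlap tends to $1/(1-G'(z_*))=1-\lambda_\infty^{-2}$. The spectral gap then gives (b).

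If $\lambda_\infty\le1$, take $z=2+\gamma'$, so that $1/G(z)\ge1+\sqrt{\gamma'}$. By Cauchy–Schwarz,
$$(\varphi^\top u)^2\le\varphi^\top(z-A)\varphi\cdot u^\top(z-A)^{-1}u\le\frac{2\gamma'}{\Phi(z)}\le2\sqrt{\gamma'}+o_P(1).\qquad∎$$

## F Concentration of Measures in Finite-Sample EM

We prove Lemma 1. Norms of vectors and symmetric matrices are controlled on a $\frac14$-net of unit vectors $e$, of size at most $9^d$.

**(a)** A $k\times d$ standard Gaussian matrix has norm at most $\sqrt k+\sqrt d+t$ with probability at least $1-\exp(-t^2/2)$. Take $t^2=C(D+k\log(en/k))$ and a union bound over $k$ and over sets of size $k$. The bound on $\hat\Sigma$ is the usual two-sided form of this inequality.

**(b)** Put $\xi_i=Y_iX_i^\top e/(1+\eta)$, which is sub-exponential with bounded norm. By Bernstein's inequality, the terms with $|\xi_i|>L$ contribute $O(\exp(-cL)+\varepsilon)$, uniformly in $\theta$. For the other terms, write
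$$\tanh q=\frac12\int\operatorname{sign}(q-a)\operatorname{sech}^2a\,da,$$
with the convention $\operatorname{sign}0=1$. By Sauer's lemma, the vector $(\operatorname{sign}(Y_iX_i^\top\theta-a))_{i\le n}$ takes at most $(Cn/d)^{d+1}$ values as $(\theta,a)$ varies. Symmetrization and Massart's lemma bound the expected supremum of the deviation by $C\varepsilon L^{3/2}$. The bounded differences inequality adds $C\varepsilon L$ whp. Multiplication by $\hat\Sigma^{-1}$ adds $O(\varepsilon(1+\eta))$.

**(c)** The variable $\psi$ is sub-Gaussian with bounded norm, and $\mathbb E\psi^4\le C\mu^2$. By Cauchy–Schwarz, $\mathbb E|\psi X^\top e|^k\le\mu\,k!\,C^k$ for $k\ge2$. Bernstein's inequality gives $\|S\|\le C(\varepsilon\sqrt\mu+\varepsilon^2)$, and $\varepsilon\le\sqrt\mu$.

**(d) and (e).** *Truncation.* Let $\mathcal A=\{i:|Y_i|>L\}$. Eventually $\mathbb E\exp(cY^2\mathbf 1\{|Y|>L\})\le1+\varepsilon^2$. So whp $\sum_{\mathcal A}Y_i^2\le CD$, and hence $|\mathcal A|\le CD/L^2$. By (a),
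$$\Big\|\frac1n\sum_{\mathcal A}X_iX_i^\top\Big\|\le C\varepsilon^2.$$
This proves (e). By Cauchy–Schwarz, it also gives $\|\nabla\ell_n-\nabla\bar\ell_n\|\le C\varepsilon^2$. Truncation changes the expected Hessian by $O(\exp(-cL^2))=O(\varepsilon^2)$.

*The matrix $\Xi$.* The variable $(y^2-1)(X^\top e)^2$ has $k$-th absolute moment at most $C\,k!\,(CL^2)^{k-2}$ for $k\ge2$. Bernstein's inequality gives $\|\Xi\|\le C(\varepsilon+\varepsilon^2L^2)\le C\varepsilon$.

*The Hessian.* Write $\nabla^2\bar\ell_n(\theta)=W-Q_n(\theta)$, where
$$Q_n(\theta)=\frac1n\sum_iq_i(\theta)X_iX_i^\top,\qquad q_i(\theta)=y_i^2\tanh^2(y_iX_i^\top\theta).$$
We have $0\le q_i\le\min\{L^2,\,Y_i^4(X_i^\top\theta)^2\}$. Hence, for $k\ge2$,
$$\mathbb E\big|q_i(\theta)(X_i^\top e)^2\big|^k\le C\rho^4\,k!\,(CL^2)^{k-2}.$$
Take an $\varepsilon^6$-net of the ball of radius $\bar\rho$. The logarithm of its size is at most $CdL$. Bernstein's inequality and a union bound give, whp at all points of the net,
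$$\|Q_n(\theta)-\mathbb EQ_n(\theta)\|\le C\big(\varepsilon\sqrt L\,\rho^2+\varepsilon^2L^3\big).$$

Now let $\|\theta-\theta'\|\le\varepsilon^6$. At most $2n\varepsilon^6$ indices have $|X_i^\top(\theta-\theta')|>\varepsilon^3$. By (a), they contribute at most $C\varepsilon^2L^2$ to $\|Q_n(\theta)-Q_n(\theta')\|$. For all other indices, $|q_i(\theta)-q_i(\theta')|\le2L^3\varepsilon^3$. Since $\mathbb EQ_n$ is Lipschitz, the bound extends from the net to the whole ball. ∎
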